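\documentclass[10pt,a4paper]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amssymb,amsthm,mathtools,enumitem,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\abs}[1]{\lvert{#1}\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sd}{\mathcal{S}_{\delta}}
\newcommand{\Wd}{\mathcal{W}_{\delta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eC}{\eps_{\mathrm{C}}}
\newcommand{\eQ}{\eps_{\mathrm{Q}}}
\DeclareMathOperator{\tr}{tr}

\title[Commutator conditions and quadratic Lyapunov functions]{The price of quadratic Lyapunov functions in commutator conditions for stability of switched linear systems}
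\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A discrete-time switched linear system with \(N\) subsystems satisfying \(\norm{A_i}\le M\) and \(\norm{A_i^m}\le\rho<1\) is stable if the commutators lie below a known tolerance. We ask whether this conclusion can be strengthened to the existence of multiple quadratic Lyapunov functions for a given minimum dwell time \(\delta<m\). For \(M>1\), \(\rho>0\), large \(N\) and unrestricted dimension, it cannot: some systems within the tolerance have overshoot exponential in \(N\) in every Euclidean norm. The tolerance must be divided by a factor exponential in \(N\), whose base we bound explicitly from both sides. The bounds meet at \(2/(1+\sqrt{1-\rho^2})\) in the limit \(M\to1\), \(M^m\to\infty\). Letting \(M\) and \(\rho\) depend on \(p\), we also construct systems within the tolerance that have \(O(p^2\log^3p)\) subsystems and no multiple homogeneous polynomial Lyapunov functions of a common degree at most \(p\).
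\end{abstract}

\maketitle

\section{Introduction}
\label{s:intro}
A \emph{switched system} evolves according to one of several subsystems, and a switching signal decides which one is in force at each time. Stability is usually certified by Lyapunov functions or, in the linear case, by showing that the subsystem matrices nearly commute. This paper measures the gap between the two kinds of certificate.

Let \(\P=\{1,\ldots,N\}\), \(N\ge2\), and \(A_i\in\R^{d\times d}\), \(i\in\P\). A signal \(\sigma:\N_0\to\P\) generates the system
\begin{equation}
\label{e:swsys}
x(t+1)=A_{\sigma(t)}x(t),\qquad t\in\N_0.
\end{equation}
For \(\delta\in\N\), we write \(\Sd\) for the set of signals that keep every subsystem they select for at least \(\delta\) steps. Unless stated otherwise, \(\norm{\cdot}\) is the standard Euclidean norm or the matrix norm induced by it.

\begin{defn}
\label{d:gues}
The system \eqref{e:swsys} is \emph{globally uniformly exponentially stable (GUES) over \(\Sd\)} if there are \(c,\lambda>0\) with \(\norm{x(t)}\le ce^{-\lambda t}\norm{x(0)}\) for all \(x(0)\), all \(\sigma\in\Sd\) and all \(t\in\N_0\).
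\end{defn}

Fix \(M>1\), \(0<\rho<1\) and integers \(m>\delta\ge1\). Let \(\F(N,\eps)\) be the class of families, of any dimension \(d\), such that
\begin{equation}
\label{e:class}
\norm{A_i}\le M,\qquad \norm{A_i^m}\le\rho,\qquad \norm{[A_i,A_j]}\le\eps,\qquad i,j\in\P,
\end{equation}
where \([X,Y]=XY-YX\). Agrachev, Baryshnikov and Liberzon \cite[Proposition 1]{ABL} proved that these families are GUES under arbitrary switching when \(\eps\) is small, and Kundu \cite{Kundu} took up the question under a given minimum dwell time. In the form of \cite[Corollary 1]{Kundu}, GUES over \(\mathcal S_1\), and hence over \(\Sd\), holds whenever
\begin{equation}
\label{e:test}
\eps<\eC(N):=\frac{1-\rho}{m(N-1)(m-1)M^{N(m-1)+1}}.
\end{equation}
We call \eqref{e:class}--\eqref{e:test} the \emph{commutator test}.

In \cite[Remark 2]{Kundu}, commutator conditions are offered as a way to avoid the design of multiple Lyapunov functions. Under a minimum dwell time, a standard form of that design asks for positive definite functions \(V_i\) with
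\begin{equation}
\label{e:mlf}
V_i(A_i\xi)\le V_i(\xi),\qquad V_j(A_i^\delta\xi)\le V_i(\xi),\qquad i\ne j,\quad\xi\in\R^d.
\end{equation}
For quadratic \(V_i\), the strict version of \eqref{e:mlf} is the system of linear matrix inequalities (LMIs) of Geromel and Colaneri \cite{GC}. Commuting stable matrices have a common quadratic Lyapunov function \cite{NB}, and such a function survives small perturbations. One may therefore suspect that the commutator test only detects systems for which these LMIs are feasible anyway. We will study the following problem:

\begin{prob}
\label{prob:main}
Let \(\eQ(N)\) be the supremum of those \(\eps\) for which every family in \(\F(N,\eps)\) admits positive definite quadratic forms satisfying \eqref{e:mlf} strictly for \(\xi\ne0\). Compare \(\eQ(N)\) with \(\eC(N)\).
\end{prob}

We show that \(\eC(N)/\eQ(N)\) grows exponentially in \(N\). We bound the base of the exponential explicitly from both sides, and both bounds tend to \(2/(1+\sqrt{1-\rho^2})\) as \(M\to1\) and \(M^m\to\infty\). This limit corresponds to finely sampled subsystems with a large transient. For fixed \(M\) and \(m\) we do not determine the base exactly.

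Our examples, whose dimension is exponential in \(N\), fail the LMIs by a wide margin. For large \(N\) they pass the commutator test, yet the constant \(c\) of Definition \ref{d:gues} is exponentially large in all linear coordinates, and Lyapunov functions that are maxima or minima of quadratics need exponentially many pieces. A variant with \(M\) and \(\rho\) close to \(1\) rules out homogeneous polynomial \(V_i\) up to any prescribed degree.

The paper has three further sections. Our constants and tools are collected in \S\ref{s:prelims}. The results are proved and compared with earlier work in \S\ref{s:results}, and \S\ref{s:concln} lists what remains open.

\section{Preliminaries}
\label{s:prelims}
Put \(g=M^m\) and
\begin{gather}
\label{e:kappa}
\kappa=M^{m-1}\,\frac{1+\sqrt{1-\rho^2/g^2}}{1+\sqrt{1-\rho^2/M^2}},\\
\label{e:Gamma}
\tau=\frac{g-1}{1-\rho^2/g+\sqrt{(1-\rho^2)(1-\rho^2/g^2)}},\qquad
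\Gamma=(1+2\tau)^{(m-1)/m}.
\end{gather}
Since \(g>M\) and \(\rho>0\), we have \(\kappa>M^{m-1}\).

Let \(\Wd\) consist of the identity and all finite products of blocks \(A_i^k\), \(i\in\P\), \(k\ge\delta\). For \(P\succ0\), write \(\norm{\xi}_P=(\xi^\top P\xi)^{1/2}\), and define the \emph{overshoot}
\[
c_\delta(P)=\sup_{W\in\Wd}\norm{W}_P\in[1,\infty].
\]
If the estimate of Definition \ref{d:gues} holds in the norm \(\norm{\cdot}_P\), then \(c\ge c_\delta(P)\). Lyapunov functions built from few quadratic forms yield a norm with small overshoot.

\begin{lemma}
\label{l:overshoot}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If positive definite quadratic forms satisfy \eqref{e:mlf}, then \(c_\delta(P)\le\sqrt N\) for some \(P\succ0\).
\item Let \(V\) be the maximum, or the minimum, of \(J\) positive definite quadratic forms. If \(V(W\xi)\le V(\xi)\) for all \(\xi\) and all \(W\in\Wd\), then \(c_\delta(P)\le\sqrt J\) for some \(P\succ0\).
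\end{enumerate}
\end{lemma}

\begin{proof}
Let \(P_j\) be the matrices of the forms. In (a), if the rightmost block of \(W\) is a power of \(A_i\), then \eqref{e:mlf} gives \(W^\top P_jW\preceq P_i\) for every \(j\). Hence \(P=\sum_jP_j\) satisfies \(W^\top PW\preceq NP\).

For a maximum in (b), the same choice gives \(V(\xi)\le\norm{\xi}_P^2\le JV(\xi)\), which suffices. For a minimum, each \(W\) maps \(\{V\le1\}\) into itself. The support function of this set is \(\max_j\norm{\cdot}_{P_j^{-1}}\), and it does not increase under \(W^\top\). Thus \(\norm{W^\top}_S\le\sqrt J\) for \(S=\sum_jP_j^{-1}\), and we take \(P=S^{-1}\).
\end{proof}

Our examples are assembled from one \(m\times m\) matrix. Identify \(\R^2\) with the span of \(e_1,e_2\) in \(\R^m\). Choose \(\phi\in(0,\pi/4)\) with \(\sin2\phi=\rho/g\), and set
\[
y_0=(\cos\phi,\sin\phi),\qquad y_{m-1}=(\sin\phi,\cos\phi),\qquad y_k=e_{k+2}\quad(1\le k\le m-2),
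\]
\begin{equation}
\label{e:T}
T=M\sum_{k=0}^{m-2}y_{k+1}y_k^\top.
\end{equation}
Both \(y_0,\ldots,y_{m-2}\) and \(y_1,\ldots,y_{m-1}\) are orthonormal, so \(\norm{T}=M\). We have \(Ty_k=My_{k+1}\) for \(k\le m-2\), and \(Ty_{m-1}=M(\rho/g)y_1\). It follows that \(T^my_k=\rho y_{k+1}\) for \(k\le m-2\), i.e., \(T^m=(\rho/M)T\). Consequently,
\begin{equation}
\label{e:Tprops}
\norm{T^k}=M^k\ \ (k<m),\qquad\norm{T^m}=\rho,\qquad
T^{m-1}\big|_{\R^2}=B:=M^{m-1}y_{m-1}y_0^\top.
\end{equation}
We write \(T_i\) for the matrix on \((\R^m)^{\otimes n}\) that acts as \(T\) on the \(i\)-th factor and as the identity on the others. The matrices \(T_1,\ldots,T_n\) commute.

Finally, we need the geometric mean \(\Lambda(P_0,\ldots,P_{m-1})\) of positive definite matrices \cite{ALM}. It is positive definite, real for real arguments, symmetric in its arguments and monotone in each of them. It satisfies \(\Lambda(I,\ldots,I)=I\) and
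\[
\Lambda(a_0X^\top P_0X,\ldots,a_{m-1}X^\top P_{m-1}X)=(a_0\cdots a_{m-1})^{1/m}X^\top\Lambda(P_0,\ldots,P_{m-1})X
\]
for \(a_k>0\) and invertible \(X\). Hence, for \(\Lambda=\Lambda(P_0,\ldots,P_{m-1})\) and any permutation \(\pi\) of the indices,
\begin{equation}
\label{e:mean}
X^\top P_{\pi(k)}X\preceq a_kP_k\ \text{ for all }k
\quad\Longrightarrow\quad
X^\top\Lambda X\preceq(a_0\cdots a_{m-1})^{1/m}\Lambda.
\end{equation}
This extends to singular \(X\): approximate \(X\) by invertible matrices, which satisfy the hypothesis with constants tending to the \(a_k\).

\section{Results}
\label{s:results}
Our first theorem shows that commutators only slightly larger than \(\kappa^{-N}\), on the exponential scale, can force a large overshoot in all coordinates.

\begin{theorem}
\label{t:lower}
Let \(M>1\), \(0<\rho<1\), \(1\le\delta<m\) and \(1<\gamma<\kappa\). There is an integer \(L\), depending only on \(M,m,\rho,\gamma\), with the following property. For all \(N\ge2\) and \(0<\eps\le\rho\), some family in \(\F(N,\eps)\) of dimension \(m^{N-1}\) satisfies
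\begin{equation}
\label{e:lower}
c_\delta(P)^{L+1}\ge\frac{(\rho/2)^{m-2}}{4M}\,\eps\,\gamma^{N-1}\qquad\text{for every }P\succ0.
\end{equation}
\end{theorem}

\begin{proof}
No power of \(T\) amplifies a vector by more than \(M^{m-1}\). A quadratic form, however, obeys the parallelogram law, so it also constrains orthogonal mixtures of trajectories. We will use such mixtures to obtain the larger gain \(\gamma\) from each tensor factor.

\emph{A. One factor}: Put \(r=\rho/M\), \(a=r/(1+\sqrt{1-r^2})\), \(b=\sqrt{1-a^2}\) and \(u=e_1\). Then \(r=2a/(1+a^2)\), and \(B^2=rB\) by \eqref{e:Tprops}. Define vectors in \(\R^2\) by \(z_0=0\) and
\[
z_t=aBz_{t-1}+bu,\qquad v_t=bBz_{t-1}-au,\qquad t\ge1.
\]
Since \(a^2+b^2=1\),
\begin{equation}
\label{e:energy}
z_tz_t^\top+v_tv_t^\top=Bz_{t-1}z_{t-1}^\top B^\top+uu^\top.
\end{equation}
The spectral radius of \(aB\) is \(ar<1\), so \(v_t\) converges to
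\[
b^2B(I-aB)^{-1}u-au=\frac{b^2}{1-ar}Bu-au=a\Bigl(\frac2rBu-u\Bigr)=(a\cot\phi)\,e_2=\kappa e_2.
\]
Here we used \((2/r)Bu=(1,\cot\phi)\) and \(\cot\phi=(1+\cos2\phi)/\sin2\phi\). Fix \(L\) such that \(\bar v=L^{-1}\sum_{t=1}^Lv_t\) has norm at least \(\gamma\), and put \(v=\bar v/\norm{\bar v}\).

\emph{B. The family}: Let \(n=N-1\), \(F=u^{\otimes n}(v^{\otimes n})^\top\), and
\[
A_i=T_i\quad(1\le i\le n),\qquad A_N=\frac\rho2I+\frac{\eps}{2M}F.
\]
Since \(\norm F=1\), we have \(\norm{A_N}\le\rho\) and \(\norm{[A_i,A_N]}\le\eps\). All other commutators vanish, so the family lies in \(\F(N,\eps)\). Fix \(P\succ0\) and write \(c=c_\delta(P)\), which we may assume to be finite.

\emph{C. All factors at once}: For \(0\le t\le L\), let
\[
Y_t'=(L-t)uu^\top+\sum_{s=1}^tv_sv_s^\top,\qquad Y_t=Y_t'+Bz_tz_t^\top B^\top,
\]
regarded as positive semidefinite matrices on \(\R^m\). By \eqref{e:energy}, \(Y_{t-1}=Y_t'+z_tz_t^\top\) for \(1\le t\le L\). Fix such a \(t\). For \(S\subseteq\{1,\ldots,n\}\), let \(Z_S\succeq0\) be the tensor product with \(z_tz_t^\top\) in the factors belonging to \(S\) and \(Y_t'\) in the others. Let \(W_S=\prod_{i\in S}A_i^{m-1}\), which lies in \(\Wd\) because \(m-1\ge\delta\). Expanding the tensor powers gives
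\[
Y_{t-1}^{\otimes n}=\sum_SZ_S,\qquad Y_t^{\otimes n}=\sum_SW_SZ_SW_S^\top.
\]
As \(W_S^\top PW_S\preceq c^2P\), we obtain \(\tr(PY_t^{\otimes n})\le c^2\tr(PY_{t-1}^{\otimes n})\). Now \(Y_0=Luu^\top\) and \(Y_L\succeq\sum_{s=1}^Lv_sv_s^\top\succeq L\bar v\bar v^\top\). Tensor powers preserve the order of positive semidefinite matrices, so the \(L\) inequalities combine to give
\begin{equation}
\label{e:gain}
\gamma^n\norm{v^{\otimes n}}_P\le\norm{\bar v^{\otimes n}}_P\le c^L\norm{u^{\otimes n}}_P.
\end{equation}

\emph{D. Closing the loop}: We have \(F^2=\vartheta F\) with \(\abs\vartheta\le1\). Therefore \(A_N^{m-1}=(\rho/2)^{m-1}I+\beta F\), where
\[
\beta=\frac{\eps}{2M}\sum_{j=0}^{m-2}\Bigl(\frac\rho2\Bigr)^j\Bigl(\frac\rho2+\frac{\eps\vartheta}{2M}\Bigr)^{m-2-j}\ge\frac{\eps}{2M}\Bigl(\frac\rho2\Bigr)^{m-2},
\]
all terms of the sum being nonnegative. Since \(A_N^{m-1}\in\Wd\), it follows that \(\beta\norm F_P\le c+1\le2c\). As \(Fv^{\otimes n}=u^{\otimes n}\), we get \(\beta\norm{u^{\otimes n}}_P\le2c\norm{v^{\otimes n}}_P\). Together with \eqref{e:gain}, this yields \(2c^{L+1}\ge\beta\gamma^n\), and \eqref{e:lower} follows.
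\end{proof}

The number \(L\) does not grow with \(N\), and \(\gamma\) may exceed the base \(M^{m-1}\) that governs \eqref{e:test}. The overshoot is therefore exponential even well inside the range of the commutator test.

\begin{corollary}
\label{c:separation}
Let \(M>1\), \(0<\rho<1\) and \(1\le\delta<m\). There is \(\alpha>0\) such that, for all large \(N\), some family in \(\F(N,e^{-\alpha N}\eC(N))\) has the following properties:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item it passes the commutator test, and so is GUES under arbitrary switching;
\item \(c_\delta(P)\ge e^{\alpha N}\) for every \(P\succ0\);
\item no positive definite quadratic forms satisfy \eqref{e:mlf};
\item every maximum or minimum of positive definite quadratic forms that does not increase under \(\Wd\) has at least \(e^{2\alpha N}\) pieces.
\end{enumerate}
\end{corollary}

\begin{proof}
Choose \(M^{m-1}<\gamma<\kappa\), take \(L\) from Theorem \ref{t:lower}, and choose \(\alpha>0\) with \((L+2)\alpha<\log(\gamma/M^{m-1})\). Apply the theorem with \(\eps=e^{-\alpha N}\eC(N)\). Then (a) is immediate, and (b) holds for large \(N\) because \(\eC(N)^{1/N}\to M^{-(m-1)}\). Lemma \ref{l:overshoot} gives (c) and (d).
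\end{proof}

We next show that Theorem \ref{t:lower} is close to optimal. The main step turns one matrix into a contraction with little distortion, while almost preserving the norm bound of every matrix that almost commutes with it.

\begin{lemma}
\label{l:renorm}
Let \(M>1\), \(0<\rho<1\) and \(m\ge2\). Let \(\norm\cdot\) be any inner product norm on \(\R^d\), and suppose that \(\norm A\le M\) and \(\norm{A^m}\le\rho\). Then there is an inner product norm \(\abs\cdot\) such that, with \(K=3m(1+2\tau)\),
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \(\norm\xi\le\abs\xi\le\Gamma\norm\xi\) for all \(\xi\);
\item \(\abs A\le1\);
\item \(\abs R\le\norm R+K\norm{[R,A]}\) for every matrix \(R\).
\end{enumerate}
\end{lemma}

\begin{proof}
We work in an orthonormal basis for \(\norm\cdot\). Put \(U=A/M\), \(q=\rho^2/g^2\) and \(D=1+2\tau\), so that \(\norm U\le1\) and \(\norm{U^m}^2\le q\). The number \(\tau\) in \eqref{e:Gamma} is the smaller root of \((g-1)q\tau^2-2(1-gq)\tau+g-1=0\). This equation can be written as
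\begin{equation}
\label{e:tau}
\frac{1+2\tau+q\tau^2}{1+2q\tau+q\tau^2}=g.
\end{equation}

\emph{A. A chain of forms}: For \(0\le k\le m\), define
\[
\Phi_k(\xi,\zeta)=\Bigl(\sqrt{\tau/2}\,(2U^{m-k}\xi-U^m\zeta),\ \ \zeta/\sqrt{2\tau},\ \ \xi-U^k\zeta\Bigr)\in\R^{3d},
\qquad Q_k(\xi)=\min_{\zeta\in\R^d}\norm{\Phi_k(\xi,\zeta)}^2.
\]
Each \(Q_k\) is a quadratic form, and
\begin{equation}
\label{e:Qbounds}
D^{-1}\norm\xi^2\le Q_k(\xi)\le D\norm\xi^2,\qquad Q_{k+1}(U\xi)\le Q_k(\xi)\quad(k<m).
\end{equation}
The upper bound comes from \(\zeta=0\). The lower bound comes from \(\norm\xi\le\norm\zeta+\norm{\xi-U^k\zeta}\) and the Cauchy--Schwarz inequality. For the last inequality, note that \(\Phi_{k+1}(U\xi,\zeta)\) is obtained from \(\Phi_k(\xi,\zeta)\) by applying \(U\) to the third component.

\emph{B. The ends of the chain}: Completing the square shows that, for \(\alpha,\beta>0\),
\begin{equation}
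\label{e:square}
\min_\zeta\bigl(\alpha\norm{2\xi-\zeta}^2+\beta\norm\zeta^2+\norm{\xi-\zeta}^2\bigr)=\frac{4\alpha\beta+\alpha+\beta}{\alpha+\beta+1}\norm\xi^2.
\end{equation}
For \(Q_0\), use \(\norm{U^m(2\xi-\zeta)}^2\le q\norm{2\xi-\zeta}^2\) and apply \eqref{e:square} with \(\alpha=q\tau/2\), \(\beta=1/(2\tau)\). For \(Q_m\), use \(\norm\zeta^2\ge\norm{U^m\zeta}^2/q\) and apply \eqref{e:square} in the variable \(U^m\zeta\), with \(\alpha=\tau/2\), \(\beta=1/(2q\tau)\). In view of \eqref{e:tau}, the results are
\begin{equation}
\label{e:ends}
Q_0(\xi)\le g^{-1}\norm\xi^2,\qquad Q_m(\xi)\ge g\norm\xi^2.
\end{equation}

\emph{C. Averaging}: Let \(P_0=I\), and let \(P_k\) be the matrix of \(Q_k\) for \(1\le k\le m-1\). By \eqref{e:Qbounds} and \eqref{e:ends},
\[
U^\top P_1U\preceq g^{-1}P_0,\qquad U^\top P_{k+1}U\preceq P_k\ \ (1\le k\le m-2),\qquad U^\top P_0U\preceq g^{-1}P_{m-1}.
\]
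Let \(\Lambda\) be the geometric mean of \(P_0,\ldots,P_{m-1}\). Then \eqref{e:mean} gives \(U^\top\Lambda U\preceq g^{-2/m}\Lambda=M^{-2}\Lambda\), and \eqref{e:Qbounds} gives \(\Gamma^{-1}I\preceq\Lambda\preceq\Gamma I\). Thus \(\abs\xi=(\Gamma\,\xi^\top\Lambda\xi)^{1/2}\) satisfies (a) and (b).

\emph{D. Other matrices}: Let \(R\ne0\) and \(\Delta=\norm{[R,A]}\). Then \(\norm{[R,U^j]}\le m\Delta\) for \(0\le j\le m\). Let \(\zeta\) attain the minimum in \(Q_k(\xi)\). Both \(\norm\xi\) and \(\norm\zeta\) are at most \((DQ_k(\xi))^{1/2}\), and \(\sqrt{\tau/2}\le\sqrt D/2\). Hence \(\Phi_k(R\xi,R\zeta)\) differs from \((R\oplus R\oplus R)\Phi_k(\xi,\zeta)\) by a vector of norm at most
\[
m\Delta\Bigl(\sqrt{\tau/2}\,\bigl(2\norm\xi+\norm\zeta\bigr)+\norm\zeta\Bigr)\le3mD\Delta\,Q_k(\xi)^{1/2}.
\]
It follows that \(R^\top P_kR\preceq(\norm R+K\Delta)^2P_k\) for \(1\le k\le m-1\). The same holds trivially for \(k=0\), and \eqref{e:mean} gives (c).
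\end{proof}

\begin{theorem}
\label{t:upper}
Let \(M>1\), \(0<\rho<1\) and \(m\ge2\). There is \(c_1>0\), depending only on \(M,m,\rho\), such that for every \(N\ge2\), every family in \(\F(N,c_1N^{-1}\Gamma^{-N})\) admits \(P\succ0\) with \(A_i^\top PA_i\prec P\) for all \(i\in\P\).
\end{theorem}

\begin{proof}
For \(h\ge0\), put \(M_h=(1+h)(M+h)\) and \(\rho_h=(1+h)^m(\rho+h)\). Fix \(h_0\in(0,1)\) with \(\rho_{h_0}<1\). Let \(\Gamma_h\) and \(K_h\) be the constants of Lemma \ref{l:renorm} for \((M_h,m,\rho_h)\). They are smooth functions of \(h\in[0,h_0]\), and \(\Gamma_h>1\). We take \(h=h_0/N\). Then \(\Gamma_h^N/\Gamma^N\) is bounded in \(N\), so there is \(C=C(M,m,\rho)\) with
\begin{equation}
\label{e:drift}
\sum_{k=1}^N2K_hmM^{m-1}\Gamma_h^{k-1}\le C\,\Gamma^N.
\end{equation}
Set \(c_1=h_0/(2C)\) and \(\eps=c_1N^{-1}\Gamma^{-N}\).

Starting from \(\abs\cdot_0=\norm\cdot\), we construct norms \(\abs\cdot_1,\ldots,\abs\cdot_N\). Step \(k\) applies Lemma \ref{l:renorm}, with parameters \((M_h,m,\rho_h)\), to the norm \(\abs\cdot_{k-1}\) and the matrix \((1+h)A_k\). The hypotheses of the lemma hold at step \(1\).

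Suppose that they hold at steps \(1,\ldots,k\), and let \(R\) be one of the matrices \(A_j\), \(A_j^m\), \(j\in\P\). For \(l\le k\), part (a) of the lemma gives
\[
\abs{[R,A_l]}_{l-1}\le\Gamma_h^{l-1}\norm{[R,A_l]}\le mM^{m-1}\Gamma_h^{l-1}\eps.
\]
By part (c), step \(l\) increases the norm of \(R\) by at most \(2K_hmM^{m-1}\Gamma_h^{l-1}\eps\). By \eqref{e:drift}, these bounds add up to at most \(C\Gamma^N\eps=h/2\). In particular, \(\abs{A_j}_k\le M+h\) and \(\abs{A_j^m}_k\le\rho+h\), so the hypotheses hold at the next step as well.

Step \(k\) makes the norm of \(A_k\) at most \(1/(1+h)\), and the later steps add at most \(h/2\). Since \(0<h<1\), we conclude that \(\abs{A_k}_N\le1/(1+h)+h/2<1\) for every \(k\). The matrix \(P\) of the form \(\abs\cdot_N^2\) has the required property.
\end{proof}

Together, the two theorems give our answer to Problem \ref{prob:main}.

\begin{corollary}
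\label{c:price}
Let \(M>1\), \(0<\rho<1\) and \(1\le\delta<m\). Then
\begin{equation}
\label{e:price}
1<\frac{\kappa}{M^{m-1}}\le\liminf_{N\to\infty}\Bigl(\frac{\eC(N)}{\eQ(N)}\Bigr)^{1/N}\le\limsup_{N\to\infty}\Bigl(\frac{\eC(N)}{\eQ(N)}\Bigr)^{1/N}\le\frac{\Gamma}{M^{m-1}}.
\end{equation}
For fixed \(\rho\), both \(\kappa/M^{m-1}\) and \(\Gamma/M^{m-1}\) tend to \(2/(1+\sqrt{1-\rho^2})\) as \(M\to1\) and \(M^m\to\infty\).
\end{corollary}

\begin{proof}
Taking \(V_i(\xi)=\xi^\top P\xi\) for all \(i\) in Theorem \ref{t:upper} gives \(\eQ(N)\ge c_1N^{-1}\Gamma^{-N}\). Next, let \(1<\gamma<\kappa\) and \(\eps=N^{L+1}\gamma^{-N}\). For large \(N\), Theorem \ref{t:lower} provides a family in \(\F(N,\eps)\) with \(c_\delta(P)>\sqrt N\) for all \(P\). By Lemma \ref{l:overshoot}, \(\eQ(N)\le N^{L+1}\gamma^{-N}\). Letting \(N\to\infty\) and then \(\gamma\to\kappa\) proves \eqref{e:price}. The limits follow from \eqref{e:kappa} and \eqref{e:Gamma}, since \(\Gamma/M^{m-1}=((1+2\tau)/g)^{1-1/m}\) and necessarily \(m\to\infty\).
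\end{proof}

Neither bound in \eqref{e:price} depends on \(\delta\). In the limit where they meet, one common quadratic form under arbitrary switching tolerates commutators of the same exponential order as \(N\) separate forms under the minimum dwell time \(m-1\).

One might hope to recover the full range of the commutator test with polynomials of some higher, fixed degree. The following theorem excludes this.

\begin{theorem}
\label{t:poly}
For every \(\delta\in\N\) there is a constant \(C_\delta\) with the following property. For every integer \(p\ge2\), there is a family of \(N\le C_\delta\,p^2\log^3p\) matrices that passes the commutator test with \(m=\delta+1\) and suitable \(M,\rho\) depending on \(p\) and \(\delta\), and for which no positive definite homogeneous polynomials \(V_i\) of a common degree \(k\le p\) satisfy \eqref{e:mlf}.
\end{theorem}

\begin{proof}
Put
\[
\ell=\lceil\log_2(2\pi p)\rceil,\qquad\eta=(288\,\delta\ell p)^{-2},\qquad M=e^{2\eta/\delta},\qquad\rho=e^{-\eta},
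\]
and let \(T\) be as in \eqref{e:T}, with \(m=\delta+1\). Then \(\rho T^\delta y_0=e^\eta y_\delta\). The angle \(\theta\in(0,\pi/2)\) between \(y_0\) and \(y_\delta\) satisfies \(e^{-\theta^2/2}\ge\cos\theta=\rho M^{-m}\ge e^{-5\eta}\), so \(\theta\le4\sqrt\eta\). Let \(\Omega\) be the set of \(2^\ell\) equally spaced unit vectors in \(\R^2\) that contains \(y_\delta\). Fix an even degree \(k\) with \(2\le k\le p\).

\emph{A. One factor}: We claim that there are probability measures \(\mu_+,\mu_-\) on \(\Omega\) such that
\begin{equation}
\label{e:onefactor}
\int f\,d\mu_+\ge e^{k\sqrt\eta/(8p)}\int f\,d\mu_-
\end{equation}
for every nonnegative form \(f\) of degree \(k\) on \(\R^2\) with \(f(y_0)\ge e^{k\eta}f(y_\delta)\).

On the unit circle, any form \(f\) of degree \(k\) is a trigonometric polynomial of degree at most \(p\). Bernstein's inequality states that \(\max\abs{f'}\le p\max\abs f\). Every point of the circle is within angle \(1/(2p)\) of \(\Omega\), so \(\max\abs f\le2\max_\Omega\abs f\), and therefore \(\abs{f(y_0)-f(y_\delta)}\le8p\sqrt\eta\max_\Omega\abs f\). By the Hahn--Banach theorem, there is a signed measure \(\nu\) on \(\Omega\), of total variation at most \(8p\sqrt\eta\), with \(f(y_0)-f(y_\delta)=\int f\,d\nu\) for all forms of degree \(k\). It is nonzero because \(y_0\ne\pm y_\delta\). The choice \(f=\norm\cdot^k\) shows that its positive and negative parts \(\nu_\pm\) have the same mass \(s\in(0,4p\sqrt\eta]\). For \(f\) as in the claim,
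\[
\int f\,d\nu_+\ge\int f\,d\nu_-+(e^{k\eta}-1)f(y_\delta).
\]
The measures on the two sides have masses \(s\) and \(s+e^{k\eta}-1\). Normalizing them gives \eqref{e:onefactor}, since
\[
1+\frac{e^{k\eta}-1}{s}\ge1+\frac{k\sqrt\eta}{4p}\ge e^{k\sqrt\eta/(8p)}.
\]

\emph{B. The family}: For an integer \(n\) to be chosen, put \(N=n(\ell+1)+2\le3n\ell\) and \(\eps_0=\eC(N)/(4M)\). Let \(E=(\R^2)^{\otimes n}\subseteq H=(\R^m)^{\otimes n}\). On \(H\oplus E\), take the following \(N\) matrices:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \(T_i\oplus0\), for \(1\le i\le n\);
\item \(0\oplus\rho^{1/m}R_{ij}\), for \(1\le i\le n\) and \(0\le j<\ell\), where \(R_{ij}\) rotates the \(i\)-th factor of \(E\) through the angle \(2\pi2^{j-\ell}/\delta\);
\item \(A_*=\rho^{1/m}I\);
\item the matrix that acts on \(E\oplus E\) as \((\xi,\xi')\mapsto\eps_0(\xi\cos\psi-\xi'\sin\psi,\ \xi\sin\psi+\xi'\cos\psi)\), where \(\psi=\pi/(2\delta)\), and vanishes on the orthogonal complement.
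\end{enumerate}
The matrices in (i)--(iii) commute pairwise, and the one in (iv) has norm \(\eps_0\le\rho\). The family therefore lies in \(\F(N,\eC(N)/2)\) and passes the commutator test.

\emph{C. The contradiction}: Suppose that positive definite forms \(V_i\) of degree \(k\) satisfy \eqref{e:mlf}, and let \(V\) be the one attached to \(A_*\). For every other subsystem \(i\), we have \(V(A_i^\delta A_*^\delta\xi)\le V_i(A_*^\delta\xi)\le V(\xi)\). As \(\rho^{\delta/m}\ge\rho\), this gives
\begin{equation}
\label{e:Vstep}
V(\rho A_i^\delta\xi)\le V(\xi).
\end{equation}
By \eqref{e:Vstep} for the matrices in (i), the function \(V(\xi_1\otimes\cdots\otimes\xi_n,0)\) meets the hypothesis of step A in each variable separately. Apply \eqref{e:onefactor} to one variable after another. This yields tensor products \(\xi_+,\xi_-\) of vectors from \(\Omega\) with
\begin{equation}
\label{e:Vgap}
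V(\xi_+,0)\ge e^{kn\sqrt\eta/(8p)}V(\xi_-,0).
\end{equation}

On the other hand, \((\xi_-,0)\) can be steered to a multiple of \((\xi_+,0)\) by blocks of length \(\delta\). One block of (iv) moves it to the second summand. At most \(n\ell\) blocks of (ii), chosen by binary expansion of the required angles, rotate \(\xi_-\) to \(\xi_+\). Another block of (iv) moves the result back, with a change of sign. A block of (iv) scales the vector by \(\eps_0^\delta\), a block of (ii) scales it by at least \(\rho\), and each use of \eqref{e:Vstep} costs a further factor \(\rho\). Hence \((\eps_0^{2\delta}\rho^{2N})^kV(\xi_+,0)\le V(\xi_-,0)\), and \eqref{e:Vgap} gives
\[
\frac{n\sqrt\eta}{8p}\le2\delta\log\frac1{\eps_0}+2\eta N\le6\delta\eta N+2\delta\log\frac{16m^2N}{\eta}.
\]
The second inequality uses \eqref{e:test}, \(M^{N(m-1)}=e^{2\eta N}\), \(M^2\le2\) and \(1-\rho\ge\eta/2\). By the choice of \(\eta\), we have \(6\delta\eta N\le18\delta\eta n\ell=n\sqrt\eta/(16p)\). Therefore
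\[
n\le9216\,\delta^2\ell p^2\log\frac{48m^2n\ell}{\eta}.
\]
Take \(n=\lceil Cp^2\ell^2\rceil\) with \(C\ge1\). The logarithm is then at most \(\log C+C'\ell\), where \(C'\) depends only on \(\delta\). If \(C\) is large enough in terms of \(\delta\), the last inequality fails for every \(p\ge2\). This \(n\) does not depend on \(k\), and \(N\le3n\ell\le C_\delta\,p^2\log^3p\).
\end{proof}

\begin{rem}
\label{r:kundu}
The conditions of \cite[Theorem 1]{Kundu} involve the commutators \([A_i^s,A_j^t]\), \(s,t\in\{1,\delta\}\). Substituting the bound \(\norm{[A_i^s,A_j^t]}\le stM^{s+t-2}\eps\) reduces them to
\[
\rho e^{\lambda m}+m(N-1)(m-1)\eps M^{N(m-1)-1}e^{\lambda(N(m-1)+1)}\le1,
\]
which follows from \eqref{e:test} for small \(\lambda>0\). The families of Corollary \ref{c:separation} and Theorem \ref{t:poly} thus satisfy those conditions as well. By \eqref{e:Tprops}, our \(m\) is the smallest admissible one, as required there.

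We deduce stability only from \eqref{e:test}, because \cite[Theorem 1]{Kundu} does not hold in the generality stated. For \(N=3\) and \(m=\delta=2\), it constrains only the commutators \([A_i^2,A_j^2]\). The matrices \(A_1=\bigl(\begin{smallmatrix}0&8\\1/32&0\end{smallmatrix}\bigr)\), \(A_2=A_1^\top\) and \(A_3=I/2\) all have square \(I/4\), yet \(A_1^3A_2^3\) has the eigenvalue \(4\). The case \(\delta=1\), which is the result of \cite{ABL}, is not affected.
\end{rem}

\begin{rem}
\label{r:prior}
The closest earlier work on Problem \ref{prob:main} is by Baryshnikov and Liberzon \cite{BL}, who use the {\L}ojasiewicz inequality to show that a common quadratic Lyapunov function persists when the commutators are sufficiently small. Theorem \ref{t:upper} gives an explicit rate that does not depend on the dimension, and Theorem \ref{t:lower} limits every dimension-free result of this kind. Further commutator conditions under restricted switching appear in \cite{KC}.

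Stable switched systems without quadratic Lyapunov functions are classical, see e.g.\ \cite{AS}. It is also known that the degree and the number of pieces of a Lyapunov function cannot be bounded, even for two subsystems in the plane \cite{MBC,AJ,MCS}. Those examples approach the boundary of stability and are not subject to a commutator bound. To our knowledge, it was not known that systems passing the commutator test can require many pieces or a high degree.
\end{rem}

\begin{rem}
\label{r:ideas}
Several ingredients of our proofs are borrowed. Treating the subsystems one at a time in Theorem \ref{t:upper} follows Narendra and Balakrishnan \cite{NB}. The least distortion needed to make a single operator a contraction was studied by Holbrook \cite{Hol}; Lemma \ref{l:renorm} must in addition control all almost commuting matrices. Step A of Theorem \ref{t:lower} realizes the M\"obius function \((B-aI)(I-aB)^{-1}\) by an orthogonal recursion, a device familiar from von Neumann's inequality \cite{Paulsen}. Stopping after \(L\) steps turns it into a bound on the overshoot. Rank-one maps are combined with rotations, as in Theorem \ref{t:poly}, in the planar examples of Kozyakin and of Lagarias and Wang used in \cite{AJ}.
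\end{rem}

\begin{rem}
\label{r:dimension}
Exponential dimension cannot be avoided in Corollary \ref{c:separation}(b). A system that is GUES under arbitrary switching has a norm in which every \(A_i\) is a contraction. By John's theorem, that norm is within a factor \(\sqrt d\) of some \(\norm\cdot_P\), so \(c_\delta(P)\le\sqrt d\).
\end{rem}

\begin{example}
\label{ex:numbers}
The parameters of \cite[Example 1]{Kundu} are \(M=1.3683\), \(m=3\), \(\rho=0.5404\) and \(\delta=2\). They give \(\kappa/M^{2}>1.03\) and \(\Gamma/M^{2}<1.07\). For large \(N\), dividing the tolerance \(\eC(N)\) by \(1.03^N\) does not guarantee feasibility of the dwell time LMIs, while dividing it by \(1.07^N\) guarantees a common quadratic Lyapunov function.

For a finely sampled case, take \(M=1.001\), \(m=5000\) and \(\rho=0.8\). For every \(\delta<5000\) and all large \(N\), Corollary \ref{c:price} gives
\[
1.249^N\le\eC(N)/\eQ(N)\le1.252^N.
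\]
The limiting base for this \(\rho\) is \(5/4\).
\end{example}

\section{Conclusion}
\label{s:concln}
We showed that, for \(\delta<m\), many subsystems and unrestricted dimension, the conclusion of the commutator test cannot be improved to the existence of multiple quadratic Lyapunov functions. Guaranteeing such functions costs a factor exponential in \(N\), and we identified its base in the limit \(M\to1\), \(M^m\to\infty\). No fixed polynomial degree covers the test for all \(M\) and \(\rho\). We have not determined the exact base for fixed \(M\) and \(m\), the smallest \(N\) for which the test can succeed while the LMIs fail, or whether the exponent \(2\) in Theorem \ref{t:poly} is optimal. Our lower bounds also leave the case \(\delta\ge m\) open.

\end{document}
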